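\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cut}[1]{\|#1\|_\Box}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{ex}[equation]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Spectral clustering along arbitrary convergent sequences]{Consistency of spectral clustering along arbitrary convergent graph sequences}
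\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we prove structural consistency of normalized spectral
clustering with no hypothesis on the input graphs other than convergence
in cut-norm. The consistency theorem of Diao, Guillot, Khare and
Rajaratnam requires uniformly bounded normalized kernels and simple
eigenvalues along the whole sequence. We show that both requirements
disappear when eigenvectors are selected by a threshold on the
eigenvalue. The resulting embedding is continuous at a graphon if and only
if its degrees are positive almost everywhere and the threshold is not an
eigenvalue. The limiting spectrum need not be discrete or have a gap.

We then turn to sparse graphs and integrable kernels, where thresholding
alone fails. One convex selection step restores consistency, and this
step has no effect under the earlier hypotheses. Finally, we obtain
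sharp rates under conditions on the limit only. In particular, at a
graphon with degrees bounded below, the selected embedding is Lipschitz
from the cut-norm to $L^1$ under arbitrary perturbations.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In this paper, we determine the graphons at which normalized spectral
embedding is continuous, and we measure how sensitive it is to
perturbations. Spectral clustering places the vertices of a graph in a
Euclidean space using the low eigenvectors of a Laplacian, and then groups
nearby points. Its classical justification, due to von Luxburg, Belkin and
Bousquet \cite{LBB}, concerns similarity graphs built from independent
samples. Diao, Guillot, Khare and Rajaratnam \cite{DGKR} proposed a
criterion that involves no probability model. They call a partitioning
method \emph{structurally consistent} if it sends convergent sequences of
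graphs to convergent sequences of vertex-colored graphs.

Their result on spectral clustering \cite[Theorem C]{DGKR} concerns
graphons $W_n\to W$, where the degree function $d_W$ is positive almost
everywhere. It assumes that the normalized kernels
$W_n(x,y)/\sqrt{d_{W_n}(x)d_{W_n}(y)}$ are bounded by one constant, and
that the eigenvalues in use are simple. The bound is a restriction on
every graph of the sequence, and no property of the limit implies it: a
single pendant vertex in each graph violates it.

Related results also restrict the whole sequence. Szegedy \cite{Sz} proved
convergence of spectral cutoffs for uniformly bounded kernels. Bolla
\cite{Bo} studied normalized eigenspaces and the $k$-means objective along
dense sequences under a balance condition on the degrees. Recently,
Janson, Lo, McDiarmid, Skeja and Skerman \cite{JLMSS} extended the theory
of colored graphons and proved convergence of the Cheeger constant under a
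linear minimum degree condition. They note that no condition on the limit
can replace this one; see also \cite{KM}. Clustering of a single graphon
with degrees bounded below is studied in \cite{KB}. For the unnormalized
adjacency operator, eigenfunction bounds of order $\cut{U-W}^{1/2}$ follow
by passing to the operator norm on $L^2$ \cite{RCR}.

The obstacle to a general result is that normalized Laplacians need not
converge in that operator norm. Small sets that are weakly attached to the
rest of a graph are negligible in cut-norm, yet they create low
eigenvalues. This effect is well known for sparse networks \cite{ZR}, and
it rules out an unconditional theorem for a fixed number of eigenvectors
(Example \ref{Ecount}). We therefore keep all eigenvectors up to a
threshold, as is customary for diffusion maps \cite{CL}. The number of
spurious eigenvectors may then grow without bound. We prove that in a
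dense graph their combined effect on a typical vertex still tends to zero.
The argument rests on an estimate for normalized Laplacians in the
$L^\infty\to L^2$ norm, together with the little Grothendieck inequality.
Grothendieck's inequality was brought into community detection by Gu\'edon
and Vershynin \cite{GV}, who used it to analyze semidefinite programs for
block models.

Section \ref{Sinformal} describes the results, and Section \ref{Sreview}
fixes notation. Section \ref{Slap} contains the basic operator estimates.
Dense graphs are treated in Section \ref{Sdense}, sparse graphs in Section
\ref{Ssparse}, and rates in Section \ref{Ssens}. Two auxiliary lemmas of a
classical nature are proved in the appendices.

\subsection{Informal description of the results}\label{Sinformal}

Fix $\theta\in(0,1)$, and embed a graph using every eigenvector of its
normalized Laplacian with eigenvalue at most $1-\theta$. We show that this
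embedding makes sense for every graphon, with values in a Hilbert space.
Our first result identifies its points of continuity.\medskip

\noindent\textbf{Theorem \ref{TA}.} (See Section \ref{Sdense}.)
\textit{The spectral embedding is continuous in cut-norm at a graphon $W$
if and only if $d_W>0$ almost everywhere and $1-\theta$ is not an
eigenvalue of the normalized Laplacian of $W$.}\medskip

Structural consistency follows, both for the prescribed cells used in
\cite{DGKR} and for the data-dependent cells of the Ng--Jordan--Weiss
algorithm \cite{NJW}. When $d_W>0$, only countably many thresholds are
excluded.

Sparse graphs, rescaled by their edge density, give kernels that are not
uniformly bounded. Theorem \ref{TA} fails for them (Example
\ref{Esparse}). Our second result recovers the limiting eigenspace by
selecting the most spread-out part of the computed one.\medskip

\noindent\textbf{Theorem \ref{TB}.} (See Section \ref{Ssparse}.)
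\textit{Let $W$ be an integrable kernel that satisfies the two conditions
above and has a $k$-dimensional spectral embedding. Along every sequence
converging to $W$, a convex program recovers this embedding in $L^2$, up
to rotation. If the normalized kernels are bounded in $L^p$ for some
$p>2$, the program eventually returns the first $k$ eigenvectors.}\medskip

Thus, even for the unmodified algorithm, the $L^\infty$ bound of
\cite{DGKR} can be lowered to an $L^p$ bound for any $p>2$. It cannot be
lowered to $p=2$.

Our last result is quantitative. Let $\omega_W(\epsilon)$ be the largest
measure of a set of vertices whose total degree is at most
$\epsilon$.\medskip

\noindent\textbf{Theorem \ref{TC}.} (See Section \ref{Ssens}.)
\textit{Suppose the limit $W$ has a bounded normalized kernel and no
spectrum at the threshold. Over all graphons within $\epsilon$ of $W$, the
worst mean square error of the degree-weighted embedding is of exact order
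$\omega_W(\epsilon)$. The embedding of Theorem \ref{TB} has $L^1$ error at
most a constant times $\omega_W(\epsilon)$, for dense and sparse
perturbations alike.}\medskip

If the degrees of $W$ are bounded below, the last bound is linear in
$\epsilon$, and it gives the optimal exponent for the proportion of
vertices that change cluster.

\section{Review of graph limits and normalized Laplacians}\label{Sreview}

Throughout, $\mu$ is Lebesgue measure on $[0,1]$, and $H:=L^2([0,1])$ is
taken over the reals. We write $M_a$ for multiplication by $a$, and
$\|\cdot\|_{p\to q}$ for the operator norm from $L^p$ to $L^q$. All
projections are orthogonal.

\subsection{Kernels and colorings}

A \emph{kernel} is a symmetric nonnegative function $W\in L^1([0,1]^2)$,
and a \emph{graphon} is a kernel bounded by $1$. A finite graph gives a
step graphon through its adjacency matrix. We denote the integral operator
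of $W$ by $T_W$, and the degree function by $d_W:=T_W\one$. The notation
$W_n\to W$ refers to the cut-norm
$\cut V:=\sup_{A,B}|\int_{A\times B}V|$. Splitting test functions into
positive and negative parts gives the standard bounds (cf.\
\cite[Lemma 8.11]{Lo})
\begin{equation}\label{Ecut}
\|T_U-T_W\|_{\infty\to1}\le4\cut{U-W},\qquad
\|d_U-d_W\|_1\le2\cut{U-W}.
\end{equation}

A \emph{coloring} is a measurable map $c:[0,1]\to S:=\{1,\dots,q\}$. The
colored cut-norm distance of \cite{DGKR} between $(U,c')$ and $(W,c)$
equals $\cut{U-W}+2\mu\{c'\ne c\}$. So, given $W_n\to W$, structural
consistency amounts to $\mu\{c_n\ne c\}\to0$. As usual, sequences that
converge in cut distance are handled by first relabelling the vertices.

\subsection{The normalized Laplacian}

Put $W'(x,y):=W(x,y)/\sqrt{d_W(x)d_W(y)}$ and $N_W:=T_{W'}$. Here and
below, a quotient with zero denominator is taken to be $0$. By
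Cauchy--Schwarz,
\[
\iint W'(x,y)|f(x)g(y)|\le
\Big(\iint W(x,y)\frac{f(x)^2}{d_W(x)}\Big)^{1/2}
\Big(\iint W(x,y)\frac{g(y)^2}{d_W(y)}\Big)^{1/2}\le\|f\|_2\|g\|_2 .
\]
Hence $N_W$ is a self-adjoint contraction of $H$. It need not be compact,
and it is unchanged when $W$ is multiplied by a positive constant. The
normalized Laplacian is $L_W':=M_{\one_{d_W>0}}-N_W$, so its low spectrum
corresponds to the high spectrum of $N_W$. We fix $\theta\in(0,1)$ once
and for all, and set
\[
g_j(s):=s^{-j}\one_{[\theta,1]}(s)\quad(j\ge0),\qquad \Pi_W:=g_0(N_W).
\]
If $W\ne0$, the unit vector $e_W:=(d_W/\|W\|_1)^{1/2}$ is fixed by $N_W$,
and so lies in $\ran\Pi_W$.

\subsection{Hilbert--Schmidt operators as node-level statistics}

A Hilbert--Schmidt operator $Y$ on $H$ has an integral kernel, and we write
$Y(x):=Y(x,\cdot)\in H$ for its rows. This identifies $Y$ isometrically
with an element of $L^2([0,1],H)$. We also use the norms
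\[
\|Y\|_{1,2}:=\int_0^1\|Y(x)\|_2\,dx,\qquad
\|Y\|_{\infty,2}:=\operatorname*{ess\,sup}_x\|Y(x)\|_2 .
\]
For a bounded operator $T$ on $H$, duality gives
\begin{equation}\label{Edual}
\|T^*f\|_1\le\|T\|_{\infty\to2}\|f\|_2\qquad(f\in H).
\end{equation}
The little Grothendieck inequality (see \cite{Pi}) is the vector-valued
form of this bound. Its short proof is recalled in Appendix \ref{AppA}.

\begin{lemma}\label{LG}
Let $T$ be bounded and $Y$ Hilbert--Schmidt on $H$, and put
$\kappa:=\sqrt{\pi/2}$. Then
\[
\|T^*Y\|_{1,2}\le\kappa\|T\|_{\infty\to2}\hs Y,\qquad
\hs{TY}\le\kappa\|T\|_{\infty\to2}\|Y\|_{\infty,2}.
\]
\end{lemma}

\section{Convergence of Laplacians and spectral projections}\label{Slap}

It is shown in \cite[Theorem B]{DGKR} that normalized Laplacians of
graphons converge in the $L^\infty\to L^1$ norm. We need a stronger norm,
a rate, and unbounded kernels. For a kernel $W$, define
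\[
\omega_W(\epsilon):=\sup\Big\{\mu(B):\int_Bd_W\le\epsilon\Big\}.
\]
For every $t>0$ we have $\omega_W(\epsilon)\le\mu\{d_W<t\}+\epsilon/t$.
Thus $\omega_W(\epsilon)\to0$ as $\epsilon\to0$ if $d_W>0$ a.e., and
$\omega_W(\epsilon)\le\epsilon/d_0$ if $d_W\ge d_0>0$.

\begin{prop}\label{Plap}
Let $U,W$ be kernels, and put $E:=N_U-N_W$ and
$\omega:=\omega_W(\cut{U-W})$. Then
\[
\|E\|_{\infty\to2}\le9\sqrt\omega .
\]
If moreover $\int W'(x,y)^2dy\le\alpha^2$ for a.e.\ $x$, then
$\|E\|_{\infty\to1}\le(4\alpha+40)\,\omega$.
\end{prop}

\begin{proof}
We may assume $\epsilon:=\cut{U-W}>0$, so that $\omega>0$. Put
$t:=\epsilon/\omega$ and $\Gamma:=\{d_W\ge t\}$. Then
$\mu(\Gamma^c)\le\omega$. Otherwise $\mu\{d_W\le t'\}>\omega$ for some
$t'\in(0,t)$, and a subset of this set with measure in
$(\omega,\epsilon/t']$ would contradict the definition of $\omega$.

Given $h$ with $|h|\le1$, define
\[
\phi:=\frac{h\one_\Gamma}{\sqrt{d_W}},\qquad
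u:=\frac{T_U\phi}{d_U},\qquad w:=\frac{T_W\phi}{d_W},\qquad
\Delta:=\sqrt{d_U}-\sqrt{d_W}.
\]
The values of $u$ and $w$ are averages of $\phi$, so
$|\phi|,|u|,|w|\le t^{-1/2}$. Since $N_U(\sqrt{d_U}\phi)=\sqrt{d_U}\,u$
and $N_W(\sqrt{d_W}\phi)=\sqrt{d_W}\,w$, we have
\begin{equation}\label{Esplit}
Eh=N_Ur-N_W(h\one_{\Gamma^c})+z,
\end{equation}
where $r:=h\one_{\Gamma^c}-\Delta\phi$ and $z:=\Delta u+\sqrt{d_W}(u-w)$.

Now $\Delta^2\le|d_U-d_W|$ everywhere, and
$|\Delta|\le t^{-1/2}|d_U-d_W|$ on $\Gamma$. Also
$d_W(u-w)=(T_U-T_W)\phi-(d_U-d_W)u$. Therefore \eqref{Ecut} yields
\[
\|\Delta\|_2^2\le2\epsilon,\qquad
\|\Delta\one_\Gamma\|_1\le2\epsilon t^{-1/2},\qquad
\|d_W(u-w)\|_1\le6\epsilon t^{-1/2}.
\]
The last bound gives $\|\sqrt{d_W}(u-w)\|_2^2\le12\omega$ and
$\|\sqrt{d_W}(u-w)\one_\Gamma\|_1\le6\omega$. Consequently
\[
\|r\|_2\le3\sqrt\omega,\qquad \|r\|_1\le3\omega,\qquad
\|z\|_2\le5\sqrt\omega,\qquad
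\|z\|_1\le8\omega+\mu(\Gamma^c)^{1/2}\|z\|_2\le13\omega .
\]
As $N_U$ and $N_W$ are contractions, \eqref{Esplit} gives
$\|Eh\|_2\le9\sqrt\omega$.

Under the additional hypothesis, $\|N_W\|_{1\to1}\le\alpha$. By
\eqref{Edual} and the bound just proved,
$\|N_Ur\|_1\le\|Er\|_1+\|N_Wr\|_1\le(27+3\alpha)\omega$. The other two
terms of \eqref{Esplit} have $L^1$ norms at most $\alpha\omega$ and
$13\omega$.
\end{proof}

The convergence passes to spectral projections, with no gap assumption.

\begin{prop}\label{Pproj}
Let $W_n\to W$ be kernels. Suppose that $d_W>0$ a.e.\ and that $\theta$ is
not an eigenvalue of $N_W$. Then $N_{W_n}\to N_W$ strongly on $H$. For each
$j\ge0$, the operator $g_j(N_W):L^\infty\to H$ is compact, and
$g_j(N_{W_n})\to g_j(N_W)$ both strongly on $H$ and in the norm
$\|\cdot\|_{\infty\to2}$.
\end{prop}

\begin{proof}
Write $N_n:=N_{W_n}$ and $N:=N_W$. By Proposition \ref{Plap},
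$\|N_n-N\|_{\infty\to2}\to0$. These operators are contractions and
$L^\infty$ is dense in $H$, so $N_n\to N$ strongly. Polynomial
approximation then gives $g(N_n)\to g(N)$ strongly for every continuous
$g$.

To treat the jump of $g_j$ we use the usual cutoff argument. Let
$\chi:\R\to[0,1]$ be continuous and equal to $1$ near $\theta$. Then
$g_j(1-\chi)$ is continuous, and so for $f\in H$,
\[
\limsup_n\|(g_j(N_n)-g_j(N))f\|_2\le2\theta^{-j}\|\chi(N)f\|_2 .
\]
The right side tends to $0$ as the support of $\chi$ shrinks to
$\{\theta\}$, because $\theta$ is not an eigenvalue. This proves strong
convergence.

Next, approximate $W$ in $L^1$ by step kernels $U$. Each $N_U$ has finite
rank, so Proposition \ref{Plap} shows that $N:L^\infty\to H$ is compact.
Hence so is $g_j(N)=g_{j+1}(N)N$. Finally,
\[
g_j(N_n)-g_j(N)=g_{j+1}(N_n)(N_n-N)+\big(g_{j+1}(N_n)-g_{j+1}(N)\big)N .
\]
The first term tends to $0$ in $\|\cdot\|_{\infty\to2}$. So does the
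second, since strong convergence is uniform on compact subsets of $H$.
\end{proof}

\section{Structural consistency of spectral clustering (dense
graphs)}\label{Sdense}

We first explain why eigenvectors must not be selected by their number.
The construction is a version of the small-clique example found, for
instance, in \cite[Remark 3.25]{JLMSS}.

\begin{ex}\label{Ecount}
Let $W$ be a step graphon with positive values, and let $k\ge2$. Take
disjoint intervals $B_1,\dots,B_{k-1}$ of length $\delta$, let $B_0$ be the
complement of their union, and put
\[
U:=W\one_{B_0\times B_0}+\sum_{j=1}^{k-1}\one_{B_j\times B_j}.
\]
Then $U\to W$ as $\delta\to0$, and $\|U'\|_2$ stays bounded, since each
clique contributes $1$ to its square. The top $k$ eigenfunctions of $N_U$
span the same space as the functions $\sqrt{d_U}\one_{B_j}$, $0\le j<k$.
They therefore map all of $B_0$ into one line, and every cluster of $W$ is
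lost after normalizing rows. Requiring connectedness does not help: for
$(1-s)U+s$, the span of the top $k$ eigenfunctions tends to the same space
as $s\to0$.
\end{ex}

\subsection{The spectral embedding of a graphon}

Let $W$ be a graphon. The operator $Y_W:=N_WM_{\sqrt{d_W}}$ has kernel
$W(x,y)/\sqrt{d_W(x)}$. Since $W^2\le W$, we have
\begin{equation}\label{EY}
\|Y_W\|_{\infty,2}\le1,\qquad \Pi_WM_{\sqrt{d_W}}=g_1(N_W)Y_W .
\end{equation}
In particular $\Pi_WM_{\sqrt{d_W}}$ is Hilbert--Schmidt, even if $\Pi_W$
has infinite rank.

\begin{definition}
The \emph{degree-weighted}, \emph{plain} and \emph{row-normalized}
spectral embeddings of a graphon $W$ are the maps $[0,1]\to H$ given by
\[
\Psi_W:=M_{\sqrt{d_W}}\Pi_W,\qquad
\Phi_W(x):=\frac{\Psi_W(x)}{\sqrt{d_W(x)}},\qquad
\widehat\Phi_W(x):=\frac{\Phi_W(x)}{\|\Phi_W(x)\|_2}.
\]
\end{definition}

If $(f_i)$ is any orthonormal basis of $\ran\Pi_W$, then
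$\Phi_W(x)=\sum_if_i(x)f_i$. For a finite graph, $\Phi_W$ is thus an
isometric copy of the usual embedding $x\mapsto(f_i(x))_i$, and
$\widehat\Phi_W$ is the embedding of \cite{NJW}. No choice of signs or
bases is involved.

\begin{utheorem}\label{TA}
For a graphon $W$, the following are equivalent.
\begin{enumerate}
\item $d_W>0$ a.e., and $\theta$ is not an eigenvalue of $N_W$.
\item $\Psi_{W_n}\to\Psi_W$ in $L^2([0,1],H)$ for all graphons $W_n\to W$.
\item $\Phi_{W_n}\to\Phi_W$ in measure for all graphons $W_n\to W$.
\end{enumerate}
If they hold, then also $\widehat\Phi_{W_n}\to\widehat\Phi_W$ in
$L^2([0,1],H)$. If they fail, there is a sequence along which even the
lengths $\|\Psi_{W_n}(x)\|_2$ and $\|\Phi_{W_n}(x)\|_2$ do not converge in
measure to those of $W$.
\end{utheorem}

\begin{remark}
In contrast to \cite[Theorem C]{DGKR}, nothing is assumed about $W_n$, and
$W'$ need not be bounded or square integrable. The remark following the
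proof of that theorem describes graphons with infinitely many blocks whose
eigenvalues accumulate at $1$, and leaves open how a limiting clustering
should be defined for them. Theorem \ref{TA} covers these graphons for all
but countably many $\theta$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{TA}]
Assume (1), and let $W_n\to W$. Write $Y_n:=Y_{W_n}$, $Y:=Y_W$,
$T_n:=g_1(N_{W_n})$ and $T:=g_1(N_W)$. Fix $\eta>0$. As $T:L^\infty\to H$
is compact, there is a finite-rank projection $K$ with
$\|(I-K)T\|_{\infty\to2}\le\eta$. By \eqref{EY},
\[
\Psi_{W_n}^*-\Psi_W^*=(T_n-T)Y_n+(I-K)T(Y_n-Y)+KT(Y_n-Y).
\]
Let $h_1,\dots,h_m$ be an orthonormal basis of $\ran K$. Applying Lemma
\ref{LG} to the first two terms gives
\[
\hs{\Psi_{W_n}-\Psi_W}\le\kappa\|T_n-T\|_{\infty\to2}+2\kappa\eta+
\Big(\sum_{i=1}^m\|(Y_n^*-Y^*)Th_i\|_2^2\Big)^{1/2}.
\]
The first term tends to $0$ by Proposition \ref{Pproj}. The functions
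$\sqrt{d_{W_n}}$ are bounded by $1$ and converge in measure to
$\sqrt{d_W}$. Hence $Y_n^*=M_{\sqrt{d_{W_n}}}N_{W_n}\to Y^*$ strongly, and
the last term tends to $0$ too. As $\eta$ was arbitrary, (2) follows.

Since $d_W>0$ a.e., dividing by $\sqrt{d_{W_n}}$ gives (3). Moreover
$\|\Phi_W(x)\|_2\ge e_W(x)>0$ a.e. Thus
$\widehat\Phi_{W_n}\to\widehat\Phi_W$ in measure, and in $L^2$ by bounded
convergence.

Now suppose that (1) fails. If $Z:=\{d_W=0\}$ has positive measure, divide
it into sets $B_1,\dots,B_n$ of equal measure, and put
$W_n:=W+\sum_j\one_{B_j\times B_j}$. These are graphons converging to $W$.
Each $L^2(B_j)$ reduces $N_{W_n}$, which acts there as the projection onto
the constants. So for $x\in Z$ we have $\|\Psi_{W_n}(x)\|_2=1$ and
$\|\Phi_{W_n}(x)\|_2^2=n/\mu(Z)$, whereas $\Psi_W(x)=\Phi_W(x)=0$.

In the remaining case, $d_W>0$ a.e.\ and $N_Wf=\theta f$ for a unit vector
$f$. For $0<s<1$, consider the graphons
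\[
U_s(x,y):=\frac{(1-s)W(x,y)+s\,d_W(x)d_W(y)/\|W\|_1}{1+s/\|W\|_1},
\]
which converge to $W$ as $s\to0$. The function $d_{U_s}$ is a constant
multiple of $d_W$, with $d_{U_s}\le d_W$, and
$N_{U_s}=(1-s)N_W+s\,e_W\otimes e_W$. It follows that
$\Pi_{U_s}\preceq\one_{(\theta,1]}(N_W)\preceq\Pi_W-f\otimes f$. Hence, for
every $s$ and a.e.\ $x$,
\[
\|\Phi_{U_s}(x)\|_2^2\le\|\Phi_W(x)\|_2^2-f(x)^2,\qquad
\|\Psi_{U_s}(x)\|_2^2\le\|\Psi_W(x)\|_2^2-d_W(x)f(x)^2 .
\]
In both cases the lengths fail to converge to those of $W$, so (2) and (3)
fail.
\end{proof}

\subsection{From embeddings to colorings}

Let $\mathcal H$ be a separable Hilbert space and
$\xi\in L^2([0,1],\mathcal H)$. The \emph{$q$-means cost} of a coloring $c$
is
\[
\cost(\xi,c):=\min_{z_1,\dots,z_q\in\mathcal H}
\int_0^1\|\xi(x)-z_{c(x)}\|^2dx,
\]
and we set $\cost(\xi):=\inf_c\cost(\xi,c)$. Part (1) of the next lemma is
a variant of \cite[Theorem A]{DGKR}. Part (2) is a Hilbert space version
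of the stability of $k$-means \cite{Po,GS}.

\begin{lemma}\label{Lcolor}
Let $\xi_n,\xi:[0,1]\to\mathcal H$ be measurable, and let $c_n$ be
colorings.
\begin{enumerate}
\item Let $A_1,\dots,A_q$ be disjoint open sets, and $c$ a coloring with
$\xi(x)\in A_{c(x)}$ a.e. Suppose $c_n(x)=j$ whenever $\xi_n(x)\in A_j$. If
$\xi_n\to\xi$ in measure, then $\mu\{c_n\ne c\}\to0$.
\item Suppose that $\xi_n\to\xi$ in $L^2$, that the essential range of
$\xi$ has at least $q$ points, and that
$\cost(\xi_n,c_n)-\cost(\xi_n)\to0$. Then every subsequence of $(c_n)$ has
a further subsequence that converges in measure to an optimal coloring for
$\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the margin $m(x):=\dist(\xi(x),\mathcal H\setminus A_{c(x)})$ is
positive a.e., and for all $r>0$,
\begin{equation}\label{Emargin}
\mu\{c_n\ne c\}\le\mu\{m<r\}+\mu\{\|\xi_n-\xi\|\ge r\}.
\end{equation}
Let $n\to\infty$ and then $r\to0$. Part (2) is proved in Appendix
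\ref{AppB}.
\end{proof}

Combining the lemma with Theorem \ref{TA}, we obtain structural
consistency.

\begin{cor}\label{Ccolor}
Let $W_n\to W$ be graphons, where $W$ satisfies condition (1) of Theorem
\ref{TA}.
\begin{enumerate}
\item Use any of the embeddings $\Psi,\Phi,\widehat\Phi$, and color by
disjoint open cells whose union contains the embedding of $W$ almost
everywhere. Then $(W_n,c_n)\to(W,c)$ in the colored cut-norm.
\item Use $\Psi$ or $\widehat\Phi$, and let $c_n$ minimize the $q$-means
cost up to $o(1)$. Suppose the essential range of the embedding of $W$ has
at least $q$ points. Then $(W_n,c_n)$ is relatively compact in the colored
cut-norm, and each limit point is $W$ with an optimal coloring. If that
coloring is unique up to null sets and renaming of colors, the sequence
converges after renaming colors.
\end{enumerate}
\end{cor}

\section{Structural consistency of spectral clustering (sparse
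graphs)}\label{Ssparse}

The bound $W\le1$ entered the proof of continuity through \eqref{EY}. It
cannot simply be dropped, even for regular kernels with a constant limit.

\begin{ex}\label{Esparse}
Let $m>4$ and $\delta:=m^{-1/2}$. Partition $[0,1]$ into sets
$A_1,\dots,A_m$ of measure $\delta/m$ and $B_1,\dots,B_m$ of measure
$(1-\delta)/m$, and put $B:=\bigcup_jB_j$. Let $U$ equal $\theta m/\delta$
on each $A_j\times A_j$, and $(1-\theta)m/(1-\delta)$ on each
$A_j\times B_j$ and $B_j\times A_j$. On $B\times B$ let $U$ be the constant
that makes $d_U\equiv1$, and let $U=0$ elsewhere. Then $\|U-1\|_1\to0$ as
$m\to\infty$.

For $v\in\R^m$ with $\sum v_j=0$ and $\sum v_j^2=m$, the orthonormal
functions $\delta^{-1/2}\sum v_j\one_{A_j}$ and
$(1-\delta)^{-1/2}\sum v_j\one_{B_j}$ span an invariant plane of $N_U$,
with matrix
\[
\begin{pmatrix}\theta&b\\b&0\end{pmatrix},\qquad
b:=(1-\theta)\sqrt{\delta/(1-\delta)}.
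\]
The top eigenvalue $\lambda$ lies in $[\theta,1]$ and has eigenvector
$(\lambda,b)$. Summing over $m-1$ orthogonal choices of $v$, we find that
an orthonormal basis $(f_i)$ of $\ran\Pi_U$ satisfies
$\sum_if_i(x)^2\ge(m-1)b^2/2\to\infty$ on $B$. For the limit, this sum
equals $1$.
\end{ex}

\subsection{Selecting a delocalized subspace}

Each spurious eigenfunction in this example has a small $L^1$ norm. For a
nonzero projection $P$, we measure delocalization by
\[
\beta(P):=\inf\{\|f\|_1: f\in\ran P,\ \|f\|_2=1\}\in[0,1].
\]
This is positive when $P$ has finite rank. For a positive trace-class
operator $X=\sum_ix_i\psi_i\otimes\psi_i$ with $(\psi_i)$ orthonormal, put
\[
J(X):=\|X^{1/2}\|_{1,2}=\int_0^1\Big(\sum_ix_i\psi_i(x)^2\Big)^{1/2}dx
\le(\tr X)^{1/2}.
\]
We have $J(YY^*)=\|Y\|_{1,2}$ for every Hilbert--Schmidt $Y$, because
$\int_B\|Y(x)\|_2^2dx=\tr(M_{\one_B}YY^*)$ depends only on $B$ and $YY^*$.

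\begin{definition}
Let $U$ be a kernel, $k\ge1$ and $\eta\ge0$. Take a feasible $X$ whose
value is within $\eta$ of the supremum in the problem
\begin{equation}\label{Eprog}
\text{maximize } J(X)\quad\text{subject to}\quad
0\preceq X\preceq\Pi,\quad \tr X\le k,
\end{equation}
with $\Pi=\Pi_U$. A \emph{$(k,\eta)$-embedding} of $U$ is a map
$(u_1,\dots,u_k):[0,1]\to\R^k$ formed by orthonormal eigenfunctions for the
$k$ largest eigenvalues of such an $X$. When $\rank\Pi_U\ge k$, they are to
be chosen in $\ran\Pi_U$.
\end{definition}

For a finite graph, \eqref{Eprog} maximizes the concave function
$\sum_v\sqrt{X_{vv}}$, and is a semidefinite program. If $\rank\Pi_U=k$, a
$(k,\eta)$-embedding is just the usual embedding by the first $k$
eigenvectors, up to an orthogonal transformation. The feasible set is a
form of the Fantope used in sparse PCA \cite{VCLR}. Semidefinite
maximization of $L^1$ norms occurs in robust PCA \cite{MT}, and a
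heuristic for suppressing localized eigenvectors was proposed in \cite{Zh}.

\begin{utheorem}\label{TB}
Let $W_n\to W$ be kernels. Suppose that $d_W>0$ a.e., that $\theta$ is not
an eigenvalue of $N_W$, and that $k:=\rank\Pi_W$ is finite. Let
$F:[0,1]\to\R^k$ list an orthonormal basis of $\ran\Pi_W$.
\begin{enumerate}
\item If $F_n$ is a $(k,\eta_n)$-embedding of $W_n$ and $\eta_n\to0$, then
$O_nF_n\to F$ in $L^2([0,1],\R^k)$ for suitable orthogonal matrices $O_n$.
In particular, both conclusions of Corollary \ref{Ccolor} hold for these
embeddings.
\item We have $\rank\Pi_{W_n}=k$ for all large $n$ if and only if
$\liminf_n\beta(\Pi_{W_n})>0$. In that case (1) holds with $F_n$ the first
$k$ eigenfunctions of $N_{W_n}$.
\item The conditions in (2) hold if $\sup_n\|W_n'\|_p<\infty$ for some
$p>2$.
\end{enumerate}
\end{utheorem}

\begin{remark}
By Example \ref{Ecount}, part (3) is false for $p=2$. The case $p=\infty$
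recovers \cite[Theorem C]{DGKR} for Laplacian eigenvalues in $(0,1)$. To
isolate a simple eigenvalue, apply Theorem \ref{TB} at a threshold on each
side of it and subtract the two projections. There is one difference in
indexing: we count the eigenvalue $0$ of $L'$, while \cite{DGKR} skips it.
The two conventions correspond when $0$ has the same multiplicity for $W_n$
as for $W$. This proviso is needed, since for connected $W_n$ with a
disconnected limit the least nonzero eigenvalue tends to $0$.
\end{remark}

\begin{remark}
Let $G_n$ be the random graph on $n$ vertices with edge probabilities
$\min(\rho_nW(x_i,x_j),1)$, where the $x_i$ are independent and uniform,
$\rho_n\to0$ and $n\rho_n\to\infty$. Then $\rho_n^{-1}G_n\to W$ almost
surely in cut distance \cite[Theorem 2.14]{BCCZ}. So Theorem \ref{TB}
applies however slowly the average degree diverges, and it still applies
after $o(\rho_nn^2)$ edges are changed arbitrarily.
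\end{remark}

\subsection{Analysis of the selection step}

The proof of Theorem \ref{TB} rests on a statement about two projections.
As in \cite{GV}, it pairs a Grothendieck bound on the error with a
curvature bound on the objective.

\begin{lemma}\label{Lselect}
Let $P,\Pi$ be projections on $H$, with $\rank P=k\ge1$ and
$\beta:=\beta(P)$. Suppose that
\[
\|\Pi-P\|_{\infty\to2}\le\delta,\qquad \hs{(I-\Pi)P}\le\delta,\qquad
\delta\le\beta/4 .
\]
\begin{enumerate}
\item Either $\rank\Pi=k$ and $\beta(\Pi)\ge\beta/2$, or $\rank\Pi>k$ and
$\beta(\Pi)\le\delta$.
\item Let $X$ solve \eqref{Eprog} to within $\eta$, and let $Q$ be the
projection onto $k$ leading eigenfunctions of $X$. Then
$\hs{Q-P}^2\le C_0k\beta^{-4}(\delta^2+\eta)$, with $C_0$ an absolute
constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the projection onto $\Pi(\ran P)$. It has rank $k$ because
$\delta<1$, and it satisfies $R\preceq\Pi$ and $RP=\Pi P$. Hence
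\[
\tfrac12\hs{R-P}^2=\hs{(I-P)R}^2=k-\tr(RP)=\hs{(I-\Pi)P}^2\le\delta^2 .
\]
For a unit vector $f\in\ran R$ we get $\|f-Pf\|_2\le\delta$, and so
$\|f\|_1\ge\beta(1-\delta)-\delta\ge\beta/2$.

The projection $D:=\Pi-R$ satisfies $DP=0$, so $D=D(\Pi-P)$ and
$\|D\|_{\infty\to2}\le\delta$. By \eqref{Edual}, unit vectors in $\ran D$
have $L^1$ norm at most $\delta$. This proves (1).

For (2), put $Y:=X^{1/2}$ and $s:=k-\tr(RXR)\ge0$. Then $Y=RY+DY$, and
$\hs{DY}^2=\tr X-\tr(RXR)\le s$. Applying Lemma \ref{LG} to $DY=D(DY)$
gives
\begin{equation}\label{Egain}
J(X)\le\|RY\|_{1,2}+\|DY\|_{1,2}\le J(RXR)+\kappa\delta\sqrt s .
\end{equation}
Write $RXR=\sum_{i=1}^k(1-s_i)\psi_i\otimes\psi_i$, where $(\psi_i)$ is an
orthonormal basis of $\ran R$, $s_i\in[0,1]$ and $\sum s_i=s$. Put
$\rho:=\sum\psi_i^2$. Using the concavity of the square root and then
Cauchy--Schwarz,
\begin{equation}\label{Eloss}
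J(R)-J(RXR)\ge\sum_i\frac{s_i}2\int\frac{\psi_i^2}{\sqrt\rho}
\ge\sum_i\frac{s_i\|\psi_i\|_1^2}{2\int\sqrt\rho}\ge bs,\qquad
b:=\frac{\beta^2}{8\sqrt k}.
\end{equation}
Since $R$ is feasible, $J(X)\ge J(R)-\eta$. Together with \eqref{Egain} and
\eqref{Eloss}, this gives $bs\le\kappa\delta\sqrt s+\eta$. Therefore
$s\le\kappa^2\delta^2/b^2+2\eta/b$.

Next, $\hs{X-R}^2=\tr X^2-2(k-s)+k\le2s$, so
$\hs{X-P}\le\sqrt{2s}+\sqrt2\,\delta$. Among projections of rank $k$, $Q$
maximizes $\tr(QX)$, and is therefore a nearest one to $X$. Hence
$\hs{Q-P}\le2\hs{X-P}$, and (2) follows.
\end{proof}

To pass from projections to embeddings, we use principal vectors. If $P$
and $Q$ have rank $k$, the singular value decomposition provides
orthonormal bases $(f_i)$ of $\ran P$ and $(u_i)$ of $\ran Q$ with
$Pu_i=\sigma_if_i$ and $\sigma_i\in[0,1]$. They satisfy
\begin{equation}\label{Eprincipal}
\sum_i\|u_i-f_i\|_2^2=2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)
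=\hs{Q-P}^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{TB}]
Put $P:=\Pi_W$ and $\Pi_n:=\Pi_{W_n}$. As $P$ has finite rank, Proposition
\ref{Pproj} gives
\[
\delta_n:=\max\big(\|\Pi_n-P\|_{\infty\to2},\ \hs{(I-\Pi_n)P}\big)\to0 .
\]
So Lemma \ref{Lselect} applies for large $n$. Its second part, together
with \eqref{Eprincipal} and Lemma \ref{Lcolor}, proves (1). Its first part
proves (2).

For (3) we may assume $p<\infty$. A unit vector $f\in\ran\Pi_n$ equals
$N_{W_n}g_1(N_{W_n})f$. Hence
$|f(x)|\le\theta^{-1}\|W_n'(x,\cdot)\|_2$, and
$\|f\|_p\le\theta^{-1}\|W_n'\|_p$. H\"older's inequality gives
$1\le\|f\|_1^\tau\|f\|_p^{1-\tau}$ with $\tau=(p-2)/(2p-2)>0$. Thus
$\beta(\Pi_n)$ is bounded away from $0$.
\end{proof}

\section{Sensitivity of spectral clustering}\label{Ssens}

For rates we impose a regularity condition, but only on the limit. It is
implied by the bound $W'\le\alpha$ of \cite{DGKR}, and hence holds for
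every graphon with degrees bounded below.

\begin{utheorem}\label{TC}
Let $W$ be a kernel with $d_W>0$ a.e., and suppose that
\[
\int_0^1W'(x,y)^2dy\le\alpha^2\ \text{ for a.e.\ }x,\qquad
\dist(\theta,\operatorname{spec}N_W)\ge\gamma>0 .
\]
Let $k$ and $F$ be as in Theorem \ref{TB}. There is a constant $C$,
depending only on $\alpha$ and $\gamma$, such that the following hold for
every kernel $U$, with $\omega:=\omega_W(\cut{U-W})$.
\begin{enumerate}
\item For each $(k,\eta)$-embedding $F_U$ of $U$, there is an orthogonal
matrix $O$ with
\[
\int_0^1|OF_U(x)-F(x)|^p\,dx\le C(\omega+\eta)\qquad(1\le p\le2).
\]
\item If $U$ and $W$ are graphons, then
$\int_0^1\|\Psi_U(x)-\Psi_W(x)\|_2^2\,dx\le C\omega$.
\end{enumerate}
Conversely, for every graphon $W$ and every $\epsilon\in(0,1]$, there is a
graphon $U$ with $\cut{U-W}\le\epsilon$ and
\begin{equation}\label{Elower}
\int_0^1\big(\|\Psi_U(x)\|_2-\|\Psi_W(x)\|_2\big)^2dx\ge
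\omega_W(\epsilon)/20 .
\end{equation}
\end{utheorem}

By \eqref{Elower}, part (2) has the right order at every $W$ to which it
applies, even if the embeddings may first be aligned by a linear isometry.

In the rest of this section, $C$ denotes constants that depend only on
$\alpha$ and $\gamma$, and $E:=N_U-N_W$. Under the hypotheses of the
theorem, $N_W$ is Hilbert--Schmidt, and
\[
\|N_W\|_{\infty,2},\ \|N_W\|_{2\to\infty},\ \|N_W\|_{1\to2}\le\alpha .
\]
As $0$ lies in the spectrum, $\theta\ge\gamma$. Moreover
$k\le\alpha^2/\theta^2$. Every unit vector $f\in\ran\Pi_W$ satisfies
$\|f\|_\infty\le\alpha/\theta$, and so $\beta(\Pi_W)\ge\theta/\alpha$. We
fix an orthonormal basis $(\varphi_i)$ of $H$ with
$N_W\varphi_i=\lambda_i\varphi_i$, whose first $k$ members span
$\ran\Pi_W$.

We first make Proposition \ref{Pproj} quantitative. The operator $N_U$ is
allowed to have spectrum at or near $\theta$.

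\begin{lemma}\label{Lfilter}
In the setting of Theorem \ref{TC}, let $g(s)=g(0)+s\tilde g(s)$ on
$[-1,1]$. Suppose that $|g(0)|\le M$ and $|\tilde g|\le M$, and that
$\tilde g$ is $M$-Lipschitz on each of $[-1,\theta)$ and $[\theta,1]$. Then
\[
\|g(N_U)-g(N_W)\|_{\infty\to2}\le CM\sqrt\omega,\qquad
\|g(N_W)f\|_1\le CM\|f\|_1\quad(f\in H).
\]
\end{lemma}

\begin{proof}
The second bound follows from
$\|\tilde g(N_W)N_Wf\|_2\le M\alpha\|f\|_1$. For the first, write
\[
g(N_U)-g(N_W)=\tilde g(N_U)E+\big(\tilde g(N_U)-\tilde g(N_W)\big)N_W .
\]
For all $s\in[-1,1]$ and all $i$, we have
$|\tilde g(s)-\tilde g(\lambda_i)|\le(2M/\gamma)|s-\lambda_i|$. Indeed, if
$s$ and $\lambda_i$ lie in different pieces, then $|s-\lambda_i|\ge\gamma$.
Since $(N_U-\lambda_i)\varphi_i=E\varphi_i$, the spectral theorem for $N_U$
gives
\[
\|(\tilde g(N_U)-\tilde g(N_W))\varphi_i\|_2\le(2M/\gamma)\|E\varphi_i\|_2 .
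\]
Square this, multiply by $\lambda_i^2$, and sum over $i$. With Lemma
\ref{LG}, we obtain
\[
\hs{(\tilde g(N_U)-\tilde g(N_W))N_W}\le\frac{2M}\gamma\hs{EN_W}
\le\frac{2M\kappa\alpha}\gamma\|E\|_{\infty\to2}.
\]
The Hilbert--Schmidt norm dominates $\|\cdot\|_{\infty\to2}$, so
Proposition \ref{Plap} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}]
Put $P:=\Pi_W$ and $\Pi:=\Pi_U$. Lemma \ref{Lfilter} applies to $g_0$ and
$g_1$ with $M=2\gamma^{-3}$, so
\begin{equation}\label{Eg}
\|\Pi-P\|_{\infty\to2}\le C\sqrt\omega,\qquad
\|g_1(N_U)-g_1(N_W)\|_{\infty\to2}\le C\sqrt\omega .
\end{equation}

Fix $i\le k$, and let $\ell(s):=\one_{[-1,\theta)}(s)/(s-\lambda_i)$. Then
$\ell(0)=-1/\lambda_i$, and $\tilde\ell(s)$ equals
$1/(\lambda_i(s-\lambda_i))$ for $s<\theta$ and $1/(\lambda_is)$ for
$s\ge\theta$. Since $\lambda_i\ge\theta+\gamma$, the lemma applies to
$\ell$ with the same $M$. Now
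\[
(I-\Pi)\varphi_i=\ell(N_U)E\varphi_i
=\ell(N_W)E\varphi_i+\big(\ell(N_U)-\ell(N_W)\big)E\varphi_i .
\]
By Proposition \ref{Plap}, $\|E\varphi_i\|_2\le C\sqrt\omega$ and
$\|E\varphi_i\|_1\le C\omega$. The middle expression thus has $L^2$ norm at
most $C\sqrt\omega$. By Lemma \ref{Lfilter} and \eqref{Edual}, both terms
on the right have $L^1$ norm at most $C\omega$. Taking linear combinations,
every unit vector $f\in\ran P$ satisfies
\begin{equation}\label{Eleak}
\|(I-\Pi)f\|_2\le C\sqrt\omega,\qquad \|(I-\Pi)f\|_1\le C\omega .
\end{equation}

We now prove (1). Its left side never exceeds $4k$, so we may assume that
$\omega$ is small in terms of $\alpha$ and $\gamma$. By \eqref{Eg} and
\eqref{Eleak}, Lemma \ref{Lselect} then applies with
$\delta=C\sqrt\omega$. Hence the projection $Q$ onto the span of the
coordinates of $F_U$ satisfies $Q\preceq\Pi$ and
$\hs{Q-P}^2\le C(\omega+\eta)$. Take bases as in \eqref{Eprincipal}, and
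put $v_i:=u_i-f_i$. Then $\|v_i\|_2^2=2(1-\sigma_i)\le C(\omega+\eta)$.
Since $\Pi u_i=u_i$ and $Pv_i=(\sigma_i-1)f_i$, we have
\[
v_i=(\Pi-P)v_i+(\sigma_i-1)f_i-(I-\Pi)f_i .
\]
By \eqref{Edual}, \eqref{Eg} and \eqref{Eleak},
\[
\|v_i\|_1\le C\sqrt\omega\,\|v_i\|_2+(1-\sigma_i)+C\omega\le C(\omega+\eta).
\]
The bases $(u_i)$ and $(f_i)$ differ from $F_U$ and $F$ by orthogonal
matrices. This proves (1) for $p=1$ and $p=2$ with the same $O$. The other
exponents follow from $a^p\le a+a^2$ for $a\ge0$.

For (2), we use \eqref{EY} to write
\[
\Psi_U^*-\Psi_W^*=\big(g_1(N_U)-g_1(N_W)\big)Y_U+g_1(N_W)(Y_U-Y_W).
\]
The first term has Hilbert--Schmidt norm at most $C\sqrt\omega$, by Lemma
\ref{LG} and \eqref{Eg}. The squared norm of the second is
$\sum_{i\le k}\lambda_i^{-2}\|(Y_U^*-Y_W^*)\varphi_i\|_2^2$, and
\[
(Y_U^*-Y_W^*)\varphi_i=\sqrt{d_U}\,E\varphi_i
+\lambda_i\big(\sqrt{d_U}-\sqrt{d_W}\big)\varphi_i .
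\]
This function has $L^2$ norm at most $C\sqrt\omega+C\cut{U-W}^{1/2}$. For
graphons $\cut{U-W}\le\omega$, because $d_W\le1$. This proves (2).

Finally, we prove \eqref{Elower}. Choose a set of measure at least
$\frac45\omega_W(\epsilon)$ on which $d_W$ has integral at most $\epsilon$,
and cut it into four parts of equal measure. One part $B$ satisfies
$\int_Bd_W\le\epsilon/4$ and $\mu(B)\ge\omega_W(\epsilon)/5$. Divide $B$
into $m\ge2/\epsilon$ sets $B_j$ of equal measure, and put
\[
U_0:=W\one_{B^c\times B^c},\qquad U_1:=U_0+\sum_j\one_{B_j\times B_j}.
\]
Both graphons are within $\epsilon$ of $W$ in $L^1$. On $B$ we have
$\|\Psi_{U_0}(x)\|_2=0$ and $\|\Psi_{U_1}(x)\|_2=1$. By the triangle
inequality in $L^2(B)$, the left side of \eqref{Elower} is at least
$\mu(B)/4$ for one of the two.
\end{proof}

\begin{remark}
The bound in part (1) can never be improved beyond linear order. For small
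$\epsilon$, choose $B\subset\{d_W\le\|W\|_1\}$ with $\int_Bd_W=\epsilon/2$,
and put $U:=W\one_{B^c\times B^c}$. Then $\cut{U-W}\le\epsilon$, and
$\rank\Pi_U\ge k$ by Lemma \ref{Lselect}. On $B$ we have $F_U=0$,
$|F|\ge e_W$ and $e_W\le1$. So the left side of (1) is at least
$\int_Be_W^2=\epsilon/(2\|W\|_1)$. In particular, part (1) with $\eta=0$
has the right order for all $p\in[1,2]$ whenever $d_W$ is bounded below. We
make no sharpness claim for part (1) at other limits.
\end{remark}

We close with the effect on the clusters themselves.

\begin{cor}\label{Crate}
In the setting of Theorem \ref{TC}(1), color $F$ and $OF_U$ by the same
open cells as in Lemma \ref{Lcolor}(1), obtaining $c$ and $c_U$. Let $m$ be
the margin of $F$. If $m\ge r_0>0$ a.e., then
$\mu\{c_U\ne c\}\le C(\omega+\eta)/r_0$. If instead $\mu\{m<r\}\le Lr^a$
for some $L,a>0$ and all $r>0$, then
\[
\mu\{c_U\ne c\}\le(L+C)(\omega+\eta)^{a/(1+a)} .
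\]
\end{cor}

\begin{proof}
By \eqref{Emargin}, Markov's inequality and the case $p=1$, we have
$\mu\{c_U\ne c\}\le\mu\{m<r\}+C(\omega+\eta)/r$. Take $r=r_0$ or
$r=(\omega+\eta)^{1/(1+a)}$, letting $r\to0$ if $\omega+\eta=0$.
\end{proof}

An $L^2$ bound of order $\cut{U-W}^{1/2}$ would give only the exponent
$a/(2+a)$. The exponent $a/(1+a)$ is optimal.

\begin{ex}
Let $u(x):=\operatorname{sgn}(2x-1)|2x-1|^{1/a}$, so that
$\mu\{|u|<r\}=r^a$ for $r\le1$. Obtain $v$ from $u$ by reversing the sign
on $\{|u|<r\}$. The graphons $W:=(1+u\otimes u)/2$ and
$U:=(1+v\otimes v)/2$ have constant degree $1/2$. Their normalized
operators both have nonzero eigenvalues $1$ and $\|u\|_2^2$, with second
eigenfunctions proportional to $u$ and $v$. Take
$\theta=\gamma=\|u\|_2^2/2$, and color by the sign of the second
eigenfunction. Then $\cut{U-W}\le\|u-v\|_1\le2r^{1+a}$, while for small $r$
the two partitions differ on a set of measure $r^a$.
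\end{ex}

\appendix

\section{Proof of the little Grothendieck inequality}\label{AppA}

\begin{proof}[Proof of Lemma \ref{LG}]
We follow the classical Gaussian argument; see \cite{Pi}. Let $(h_i)$ be an
orthonormal basis of $H$, and put $v_i:=Yh_i$. The row of $T^*Y$ at $x$ has
squared length $\sum_i(T^*v_i)(x)^2$. If $\zeta_i$ are independent standard
normal variables, then by \eqref{Edual},
\begin{align*}
\int_0^1\Big(\sum_{i\le m}(T^*v_i)(x)^2\Big)^{1/2}dx
&=\kappa\,\mathbb E\Big\|T^*\sum_{i\le m}\zeta_iv_i\Big\|_1\\
&\le\kappa\|T\|_{\infty\to2}\,\mathbb E\Big\|\sum_{i\le m}\zeta_iv_i\Big\|_2
\le\kappa\|T\|_{\infty\to2}\hs Y .
\end{align*}
Letting $m\to\infty$ gives the first inequality. The second follows from
it, since
\[
\hs{TY}^2=\langle Y,T^*TY\rangle_{\mathrm{HS}}
\le\|Y\|_{\infty,2}\|T^*(TY)\|_{1,2}
\le\kappa\|Y\|_{\infty,2}\|T\|_{\infty\to2}\hs{TY}.\qedhere
\]
\end{proof}

\section{Convergence of $q$-means colorings in Hilbert space}\label{AppB}

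\begin{proof}[Proof of Lemma \ref{Lcolor}(2)]
For every coloring $c$, the square roots of $\cost(\xi,c)$ and
$\cost(\xi_n,c)$ differ by at most $\|\xi_n-\xi\|_{L^2}$. Hence
$\cost(\xi,c_n)\to\cost(\xi)$.

Given a subsequence, pass to a further one along which
$\one_{c_n=j}\to p_j$ weakly in $H$ for each $j$. Then $p_j\ge0$ and
$\sum_jp_j=1$. The functions are uniformly bounded, so the convergence may
be tested against any element of $L^1$. Let $S':=\{j:\int p_j>0\}$. The map
$p\mapsto\int p\,\xi$ from $H$ to $\mathcal H$ is Hilbert--Schmidt, and
thus compact. So for $j\in S'$, the mean of $\xi$ over $\{c_n=j\}$
converges in norm to $z_j:=\int p_j\xi/\int p_j$. It follows that
\begin{equation}\label{Ekmeans}
\cost(\xi)\ge\sum_{j\in S'}\int p_j\|\xi-z_j\|^2
\ge\int\min_{j\in S'}\|\xi-z_j\|^2\ge\cost(\xi),
\end{equation}
and equality holds throughout.

Suppose there were fewer than $q$ distinct points $z_j$. Adding a new
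center from the essential range of $\xi$ would strictly decrease the last
integral in \eqref{Ekmeans}, which is impossible. Thus $S'=S$ and the $z_j$
are distinct.

It remains to exclude ties, as in the theory of optimal quantization
\cite{GL}. Every coloring $c$ that assigns each point to a nearest center
is optimal, with the $z_j$ as optimal centers. Hence
$\int_{c=j}(\xi-z_j)=0$ for all $j$. For $i\ne j$, let $B$ be the set on
which $z_i$ and $z_j$ are both nearest. Compare two nearest-center
colorings that agree off $B$ and take the values $i$ and $j$ on $B$,
respectively. We get $\int_B(\xi-z_i)=0=\int_B(\xi-z_j)$, and so
$\mu(B)=0$.

The nearest-center coloring $c$ is therefore unique almost everywhere, and
equality in \eqref{Ekmeans} forces $p_j=\one_{c=j}$. Finally,
$\mu\{c_n=c\}=\sum_j\int\one_{c_n=j}\,p_j\to\sum_j\int p_j^2=1$.
\end{proof}

\end{document}
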